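\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\SEP}{\operatorname{SEP}}
\newcommand{\Fsq}{F^{\operatorname{sq}}}
\newcommand{\Esq}{E_{F}^{\operatorname{sq}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{\textbf{Faithfulness of the geometric squashed entanglement with optimal exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper finds the optimal exponents in the faithfulness theorem of Seshadreesan and Wilde for the geometric squashed entanglement. For a finite-dimensional state on systems $A$ and $B$ at trace distance $\Delta$ from the separable states, their lower bound is $\Delta^{4}/(512|A|^{4})$. We improve it to $4\Delta^{3}/(27|A|^{4})$. The power of $\Delta$ cannot be lowered, even for two qubits, and the power of $|A|$ cannot be lowered in a bound that is independent of $|B|$. The result follows from a stronger inequality between the fidelity of recovery and the robustness of entanglement. When $|B|$ is unrestricted, that inequality is tight up to a universal constant for every $|A|$ and every robustness between $|A|^{-2}$ and $|A|/2$. One ingredient is a de Finetti theorem: a state that is $k$-extendible on $A$ has robustness at most $\lfloor|A|^{2}/4\rfloor/k$, and this value is attained, with a large system $B$, whenever $\lfloor|A|/2\rfloor$ divides $k$. Finally, we answer several questions of Seshadreesan and Wilde by showing that the geometric squashed entanglement is lockable, and that it is not an LOCC monotone, not additive, not monogamous, and not asymptotically continuous.
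\end{abstract}

\section{Introduction}

The squashed entanglement \cite{CW04} of a state $\rho_{AB}$ is half the infimum of the conditional mutual information $I(A;B|E)_{\omega}$ over all extensions $\omega_{ABE}$. When this information is small, system $A$ can be approximately rebuilt from $E$ alone. The quality of the best such reconstruction is the fidelity of recovery \cite{SW15},
\begin{equation}
F(A;B|E)_{\omega}\equiv\sup_{\mathcal{R}}F\left(\omega_{ABE},\mathcal{R}_{E\rightarrow AE}(\omega_{BE})\right),
\end{equation}
where the supremum is over quantum channels and $F(P,Q)\equiv\Vert\sqrt{P}\sqrt{Q}\Vert_{1}^{2}$. Fawzi and Renner \cite{FR15} proved that
\begin{equation}
I(A;B|E)_{\omega}\geq I_{F}(A;B|E)_{\omega}\equiv-\log F(A;B|E)_{\omega}. \label{eq:FR}
\end{equation}

Seshadreesan and Wilde \cite{SW15} used the fidelity of recovery to define the geometric squashed entanglement:
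\begin{equation}
\Esq(A;B)_{\rho}\equiv-\frac{1}{2}\log\Fsq(A;B)_{\rho},\qquad
\Fsq(A;B)_{\rho}\equiv\sup_{\omega:\,\omega_{AB}=\rho_{AB}}F(A;B|E)_{\omega}.
\end{equation}
Their faithfulness theorem states that
\begin{equation}
\Esq(A;B)_{\rho}\geq\frac{\Delta(\rho)^{4}}{512|A|^{4}},\qquad
\Delta(\rho)\equiv\min_{\sigma\in\SEP(A:B)}\Vert\rho_{AB}-\sigma_{AB}\Vert_{1}. \label{eq:SW}
\end{equation}
The proof follows an argument of Li and Winter \cite{LW18}. If a recovery map has fidelity $1-\varepsilon$, then iterating it produces a $k$-extendible state within distance $O(k\sqrt{\varepsilon})$ of $\rho_{AB}$. By a de Finetti theorem \cite{CKMR07,NOP09}, that state is within distance $O(|A|^{2}/k)$ of a separable one. Balancing the two errors gives the fourth power.

For the ordinary squashed entanglement, entropic methods give lower bounds that are quadratic in $\Delta$ at fixed dimension \cite{BCY11,LW14,BT23}. These do not carry over to $\Esq$, which is the smaller quantity by \eqref{eq:FR}. Recent advances on de Finetti theorems \cite{JWX26,ZB26} cannot change the fourth power either, because the rate $1/k$ is already optimal \cite{NOP09,ZB26}. To our knowledge, \eqref{eq:SW} has not been improved.

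The question behind \eqref{eq:SW} is the following: \textit{how entangled can a state be if one of its shares can be recovered from an extension with fidelity $1-\varepsilon$?} We show that, for fixed $|A|$, the largest possible distance to the separable states is of order $\varepsilon^{1/3}$.

\section{Summary of results}

Throughout the paper, all states are finite-dimensional, logarithms are natural, and
\begin{equation}
d\equiv|A|\geq2,\qquad r\equiv\lfloor d/2\rfloor,\qquad s\equiv\lceil d/2\rceil,\qquad D\equiv rs=\lfloor d^{2}/4\rfloor.
\end{equation}
We write $R(\rho)$ for the robustness of entanglement, recalled in \eqref{eq:rob}.

\subsection{Faithfulness and its optimality}

\begin{enumerate}
\item \textbf{(Faithfulness)} Our main result, Theorem~\ref{thm:main}, is that every state satisfies
\begin{equation}
1-\Fsq(A;B)_{\rho}\geq\frac{4R(\rho)^{3}}{9D^{2}\left(3+4R(\rho)\right)},\qquad
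\Esq(A;B)_{\rho}\geq\frac{4\Delta(\rho)^{3}}{27|A|^{4}}. \label{eq:summary}
\end{equation}
On every entangled state, the second bound exceeds \eqref{eq:SW} by a factor of more than $75/\Delta(\rho)$.

\item \textbf{(Optimal exponents)} For $a,b>0$, a bound $\Esq\geq c\,\Delta^{a}/|A|^{b}$ holds for all states, with a universal $c>0$, if and only if $a\geq3$ and $b\geq4$ (Theorem~\ref{thm:exponents}). The examples that force $a\geq3$ are two-qubit states. Those that force $b\geq4$ have $|B|$ much larger than $|A|$.

\item \textbf{(Joint optimality)} For every $d$ and every $t\in[d^{-2},d/2]$, the infimum of $1-\Fsq$ over states with $|A|=d$, $R\geq t$, and arbitrary $|B|$ equals $t^{3}/(D^{2}(1+t))$ up to universal constants (Theorem~\ref{thm:joint}). We do not claim joint optimality for the trace distance.
\end{enumerate}

\subsection{Extendible states}

\begin{enumerate}
\item \textbf{(De Finetti bound)} If $\rho_{AB}$ is $k$-extendible on $A$, then $R(\rho)\leq D/k$ and $\Delta(\rho)\leq2D/(k+D)$. When $r$ divides $k$, both values are attained with a suitable system $B$ (Proposition~\ref{prop:exact}).

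\item \textbf{(Recoverability)} If $\rho_{AB}$ is $k$-extendible on $A$ with $k\geq2$, then $\Esq(A;B)_{\rho}\leq-\log\cos\frac{\pi}{k+1}$, whatever the dimensions (Corollary~\ref{cor:ext}). In Section~\ref{sec:further} we use this to settle questions left open in \cite{SW15}.
\end{enumerate}

\section{Preliminaries}

\textbf{States and fidelity.} The root fidelity $\sqrt{F}$ does not decrease under quantum channels and is additive over the blocks of a direct sum. We write $\Phi$ for a maximally entangled state. A state $\rho_{AB}$ is $k$-extendible on $A$ if there is a state $\tau_{A_{1}\cdots A_{k}B}$ with $\tau_{A_{j}B}=\rho_{AB}$ for all $j$, where each $A_{j}$ is a copy of $A$. For any state $\tau_{A_{1}\cdots A_{k}B}$, the average $\frac{1}{k}\sum_{j}\tau_{A_{j}B}$ is $k$-extendible, as one sees by randomly permuting the copies.

\medskip\noindent\textbf{Robustness and witnesses.} The robustness of entanglement \cite{VT99} is
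\begin{equation}
R(\rho)\equiv\min\left\{t\geq0:\rho=(1+t)\sigma_{+}-t\sigma_{-},\ \sigma_{\pm}\in\SEP(A:B)\right\}. \label{eq:rob}
\end{equation}
Such a decomposition gives $\rho-\sigma_{+}=\frac{t}{1+t}(\rho-\sigma_{-})$, so that
\begin{equation}
\Delta(\rho)\leq\frac{2R(\rho)}{1+R(\rho)}. \label{eq:dist-rob}
\end{equation}
We call a Hermitian operator $W_{AB}$ a \textit{normalized witness} if $0\leq\Tr\{W\sigma\}\leq1$ for every separable state $\sigma$. Equivalently, $0\leq\bra{\phi}_{A}W\ket{\phi}_{A}\leq I_{B}$ for every unit vector $\ket{\phi}_{A}$. In this case $I-W$ is also a normalized witness. We use the dual formula \cite{B05}
\begin{equation}
R(\rho)=\max\left\{-\Tr\{W\rho\}:W\text{ a normalized witness}\right\}. \label{eq:dual}
\end{equation}
It holds because $1+2R(\rho)$ is the value at $\rho$ of the norm whose unit ball is the convex hull of $\pm\SEP(A:B)$, and the dual unit ball consists of the operators $I-2W$.

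\medskip\noindent\textbf{Representations.} We need some standard facts about $\mathrm{U}(d)$ \cite{FH91}. For a unitary representation $g\mapsto U_{g}$, let $J$ be the complex-linear extension of its derivative to all $d\times d$ matrices. On $A_{1}\cdots A_{k}$ with $U_{g}=g^{\otimes k}$, this is $J(X)=\sum_{j}X_{A_{j}}$. Put $e_{ij}\equiv\ket{i}\bra{j}$. The irreducible representation $V_{\lambda}$ with highest weight $\lambda_{1}\geq\cdots\geq\lambda_{d}$ contains a unit vector $\ket{v}$ with
\begin{equation}
J(e_{ii})\ket{v}=\lambda_{i}\ket{v},\qquad J(e_{ij})\ket{v}=0\quad(i<j). \label{eq:hw}
\end{equation}
The highest weights that occur in $A_{1}\cdots A_{k}$ have non-negative entries. On $V_{\lambda}$ and on its dual, the Casimir operator $\sum_{i,j}J(e_{ij})J(e_{ji})$ is the scalar
\begin{equation}
c(\lambda)\equiv\sum_{i}\lambda_{i}(\lambda_{i}+d+1-2i).
\end{equation}
By Pieri's rule, $(\mathbb{C}^{d})^{\ast}\otimes V_{\lambda}$ is the direct sum of those $V_{\lambda-\epsilon_{i}}$ for which $\lambda-\epsilon_{i}$ is non-increasing, where $\epsilon_{i}$ is the $i$th coordinate vector.

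\section{Entanglement of extendible states}

In this section we prove the de Finetti bound, in the operator form that we need later, and then show that its constant is exact.

\begin{proposition}[Sums of witnesses]\label{prop:sum}
Let $W_{AB}$ be a normalized witness. Then, for every $k\geq1$,
\begin{equation}
-D\,I\leq\sum_{j=1}^{k}W_{A_{j}B}\leq(k+D)\,I.
\end{equation}
\end{proposition}

\begin{proof}
Decompose $A_{1}\cdots A_{k}$ into mutually orthogonal irreducible subspaces. For each such subspace $V\cong V_{\lambda}$, the sum leaves $V\otimes B$ invariant. Let $P_{g}\equiv U_{g}\proj{v}U_{g}^{\dag}$, let $dg$ be the normalized Haar measure, and let $W_{B}^{g,i}\equiv\bra{i}g^{\dag}Wg\ket{i}_{A}$. On $V\otimes B$ we have
\begin{align}
\sum_{j=1}^{k}W_{A_{j}B}&=\dim V\int P_{g}\otimes\sum_{i=1}^{d}(\lambda_{i}+d+1-2i)\,W_{B}^{g,i}\,dg\\
&\geq-\sum_{i=1}^{d}\max\{2i-d-1,0\}\,I\\
&=-D\,I.
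\end{align}
The first equality follows from Lemma~\ref{lem:coherent} in the appendix, by linearity in $W$. The inequality uses $\lambda_{i}\geq0$, $0\leq W_{B}^{g,i}\leq I_{B}$, and $\dim V\int P_{g}\,dg=I_{V}$. The last equality is $(d-1)+(d-3)+\cdots=\lfloor d^{2}/4\rfloor$. Replacing $W$ with $I-W$ gives the upper bound.
\end{proof}

\begin{proposition}[De Finetti bound]\label{prop:exact}
If $\rho_{AB}$ is $k$-extendible on $A$, then
\begin{equation}
R(\rho)\leq\frac{D}{k},\qquad\Delta(\rho)\leq\frac{2D}{k+D}. \label{eq:definetti}
\end{equation}
If $k=mr$ for an integer $m\geq1$, then for some system $B$ there is a $k$-extendible state attaining both bounds.
\end{proposition}

\begin{proof}
The bounds follow from Proposition~\ref{prop:sum}, \eqref{eq:dual}, and \eqref{eq:dist-rob}.

Now let $k=mr$. The vector $(\ket{1}\wedge\cdots\wedge\ket{r})^{\otimes m}$ generates an irreducible subspace $V\subseteq(\wedge^{r}\mathbb{C}^{d})^{\otimes m}$ of $A_{1}\cdots A_{k}$. Its highest weight $\lambda$ has $r$ entries equal to $m$ and $s$ entries equal to zero. Let $B\equiv V^{\ast}$, let $\Psi$ be the canonical maximally entangled state on $V\otimes B$, and define
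\begin{equation}
\rho_{AB}\equiv\frac{1}{k}\sum_{j=1}^{k}\Psi_{A_{j}B},\qquad H_{AB}\equiv\sum_{i,j=1}^{d}e_{ij}\otimes J(e_{ji})^{T},
\end{equation}
where $J$ is the representation on $V$. The state $\rho$ is $k$-extendible. We record three properties of $H$.

First, $\bra{\phi}_{A}H\ket{\phi}_{A}=J(\proj{\phi})^{T}$. This operator lies between $0$ and $mI$, because each of the $m$ antisymmetric factors contains at most one particle in the state $\ket{\phi}$. So $I-H/m$ is a normalized witness.

Second, $\bra{\Psi}X\otimes Y^{T}\ket{\Psi}=\Tr\{XY\}/\dim V$ gives $k\Tr\{H\rho\}=c(\lambda)=k(m+s)$. Hence $R(\rho)\geq s/m=D/k$.

Third, the generators of the representation $A\otimes V^{\ast}$ are $e_{ij}\otimes I-I\otimes J(e_{ij})^{T}$, so its Casimir operator is $(d+c(\lambda))I-2H$. By Pieri's rule, the eigenvalues of $H$ are
\begin{equation}
\tfrac{1}{2}\left[d+c(\lambda)-c(\lambda-\epsilon_{i})\right]=\lambda_{i}+d-i,\qquad i\in\{r,d\},
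\end{equation}
that is, $m+s$ and $0$. Thus $H/(m+s)$ is a projector. It has expectation one in $\rho$ and at most $m/(m+s)$ in any separable state. Hence $\Delta(\rho)\geq2s/(m+s)=2D/(k+D)$.
\end{proof}

\section{Faithfulness of the geometric squashed entanglement}

As in \cite{LW18,SW15}, we iterate the recovery map. We do so in the Heisenberg picture, where the iterates of a witness can be summed into a single test that distinguishes the extension from its recovered version. The following elementary estimate limits the performance of such a test.

\begin{lemma}[Biased tests]\label{lem:test}
Let $\omega$ and $\omega'$ be states, let $0\leq P\leq I$, and let $\kappa\in[0,1)$. Then
\begin{equation}
\Tr\{P(\kappa\omega'-\omega)\}\leq\frac{\kappa}{1-\kappa}\left(1-F(\omega,\omega')\right).
\end{equation}
\end{lemma}

\begin{proof}
By Uhlmann's theorem we may assume that both states are pure. On a two-dimensional space containing them, $\kappa\omega'-\omega$ has trace $-(1-\kappa)$ and determinant $-\kappa(1-F)$. Its eigenvalues are therefore $x$ and $-(x+1-\kappa)$, where $x\geq0$ and $x(x+1-\kappa)=\kappa(1-F)$. The left side of the claim is at most $x$, and $x(1-\kappa)\leq\kappa(1-F)$.
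\end{proof}

\begin{theorem}[Faithfulness]\label{thm:main}
Every bipartite state $\rho_{AB}$ satisfies
\begin{equation}
1-\Fsq(A;B)_{\rho}\geq\frac{4R(\rho)^{3}}{9D^{2}\left(3+4R(\rho)\right)}. \label{eq:main-rob}
\end{equation}
Consequently,
\begin{equation}
\Esq(A;B)_{\rho}\geq\frac{\Delta(\rho)^{3}}{108D^{2}}\geq\frac{4\Delta(\rho)^{3}}{27|A|^{4}}. \label{eq:main-dist}
\end{equation}
\end{theorem}

\begin{proof}
Write $R\equiv R(\rho)$. We may assume that $R>0$. Choose a normalized witness $W$ with $\Tr\{W\rho\}=-R$. Let $\omega_{ABE}$ be any extension of $\rho_{AB}$, and let $\mathcal{R}_{E\rightarrow AE}$ be any channel. Define a channel on $ABE$ by $\mathcal{T}\equiv\mathcal{R}_{E\rightarrow AE}\circ\Tr_{A}$, and put $\varepsilon\equiv1-F(\omega,\mathcal{T}(\omega))$.

Consider the following operators on $ABE$:
\begin{equation}
W_{j}\equiv(\mathcal{T}^{\dag})^{j-1}(W_{AB}\otimes I_{E}),\qquad S_{k}\equiv\sum_{j=1}^{k}W_{j}.
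\end{equation}
Given an arbitrary state $\theta_{ABE}$, let
\begin{equation}
\gamma_{A_{1}\cdots A_{k}BE}\equiv\left(\mathcal{R}_{E\rightarrow A_{k}E}\circ\cdots\circ\mathcal{R}_{E\rightarrow A_{2}E}\right)(\theta_{A_{1}BE}).
\end{equation}
Then $\gamma_{A_{j}B}$ is the $AB$ marginal of $\mathcal{T}^{j-1}(\theta)$, and so $\Tr\{S_{k}\theta\}=\sum_{j}\Tr\{W_{A_{j}B}\gamma\}$. Since $\theta$ is arbitrary, Proposition~\ref{prop:sum} gives
\begin{equation}
-D\,I\leq S_{k}\leq(k+D)\,I. \label{eq:Sk}
\end{equation}

Fix a real number $K\geq1$, put $\kappa\equiv1-1/K$, and define
\begin{equation}
G\equiv\sum_{j=1}^{\infty}\kappa^{j-1}W_{j}=\sum_{k=1}^{\infty}(1-\kappa)\kappa^{k-1}S_{k}.
\end{equation}
Both series converge absolutely, since $\Vert W_{j}\Vert_{\infty}\leq\Vert W\Vert_{\infty}$. The first one shows that
\begin{equation}
W_{AB}\otimes I_{E}=G-\kappa\,\mathcal{T}^{\dag}(G). \label{eq:resolvent}
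\end{equation}
The weights in the second one form a probability distribution with mean $K$. By \eqref{eq:Sk}, the operator $P\equiv(G+D\,I)/(K+2D)$ therefore satisfies $0\leq P\leq I$. We find that
\begin{align}
R&=\Tr\{G\,(\kappa\mathcal{T}(\omega)-\omega)\}\\
&=\frac{D}{K}+(K+2D)\Tr\{P\,(\kappa\mathcal{T}(\omega)-\omega)\}\\
&\leq\frac{D}{K}+(K+2D)(K-1)\,\varepsilon. \label{eq:tradeoff}
\end{align}
The first equality follows from \eqref{eq:resolvent}. The second follows from the definition of $P$ and from $1-\kappa=1/K$. The inequality is Lemma~\ref{lem:test}, with $\kappa/(1-\kappa)=K-1$.

Taking $K=1$ shows that $R\leq D$. We may thus choose $K=3D/(2R)$, which gives
\begin{equation}
\varepsilon\geq\frac{R/3}{K(K+2D)}=\frac{4R^{3}}{9D^{2}(3+4R)}.
\end{equation}
The extension and the channel were arbitrary, so \eqref{eq:main-rob} holds. Finally,
\begin{equation}
\Esq(A;B)_{\rho}\geq\frac{1-\Fsq(A;B)_{\rho}}{2}\geq\frac{2}{27D^{2}}\left(\frac{R}{1+R}\right)^{3}\geq\frac{\Delta(\rho)^{3}}{108D^{2}}.
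\end{equation}
These three steps use $-\log x\geq1-x$, then $3+4R\leq3(1+R)^{3}$, and then \eqref{eq:dist-rob}. Together with $D\leq|A|^{2}/4$, they prove \eqref{eq:main-dist}.
\end{proof}

\begin{remark}
The triangle inequality charges an error of order $k\sqrt{\varepsilon}$ for $k$ uses of the recovery map. For $K\geq D$, the corresponding term in \eqref{eq:tradeoff} is of order $K^{2}\varepsilon$, which is its square. The gain is possible because \eqref{eq:Sk} is an operator inequality, valid in every state of $ABE$.
\end{remark}

\section{Optimality of the faithfulness bound}

We now construct entangled states with a very high fidelity of recovery. In each case the extension system holds a queue of copies of $A$, and the recovery map releases the next one. The idea of shifting a slowly varying profile is reminiscent of coherent state exchange \cite{LTW13}, and the sine weights below are familiar from optimal quantum clocks \cite{BDM99}.

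\begin{lemma}[Recovery from a queue]\label{lem:queue}
Let $\tau^{1},\ldots,\tau^{k}$ be states on $A_{1}\cdots A_{k}B$, let $p$ be a probability distribution on $\{1,\ldots,k\}$, and let $\rho_{AB}\equiv\sum_{j}p_{j}\tau_{A_{j}B}^{j}$. Then
\begin{equation}
\sqrt{\Fsq(A;B)_{\rho}}\geq\sum_{j=1}^{k-1}\sqrt{p_{j}p_{j+1}}\,\sqrt{F}(\tau^{j},\tau^{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
Let $E\equiv\bigoplus_{j=1}^{k}E_{j}$, where $E_{j}\cong A_{j+1}\cdots A_{k}$ and $E_{k}\cong\mathbb{C}$. Define $\omega_{ABE}\equiv\bigoplus_{j}p_{j}\tau_{A_{j}\cdots A_{k}B}^{j}$, with $A_{j}$ playing the role of $A$ in block $j$. This is an extension of $\rho_{AB}$.

The recovery map first measures $j$. If $j<k$, it outputs $A_{j+1}$ as system $A$ and places the remaining copies in $E_{j+1}$. If $j=k$, it prepares a fixed state of $AE_{1}$. For $j<k$, block $j+1$ of the recovered state is then $p_{j}\tau_{A_{j+1}\cdots A_{k}B}^{j}$, while block $j+1$ of $\omega$ is $p_{j+1}\tau_{A_{j+1}\cdots A_{k}B}^{j+1}$. The claim follows by adding the root fidelities of these blocks and using monotonicity under partial trace.
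\end{proof}

\begin{corollary}[Extendible states]\label{cor:ext}
If $\rho_{AB}$ is $k$-extendible on $A$, then $\Fsq(A;B)_{\rho}\geq\cos^{2}\frac{\pi}{k+1}$.
\end{corollary}

\begin{proof}
Take every $\tau^{j}$ to be the same $k$-extension, and take $p_{j}=\frac{2}{k+1}\sin^{2}\frac{\pi j}{k+1}$. With $p_{0}=p_{k+1}=0$, we have $\sqrt{p_{j-1}}+\sqrt{p_{j+1}}=2\sqrt{p_{j}}\cos\frac{\pi}{k+1}$ for $1\leq j\leq k$. Multiplying by $\sqrt{p_{j}}$ and summing gives
\begin{equation}
\sum_{j=1}^{k-1}\sqrt{p_{j}p_{j+1}}=\cos\frac{\pi}{k+1}, \label{eq:sine}
\end{equation}
and Lemma~\ref{lem:queue} applies.
\end{proof}

\begin{proposition}[Two qubits]\label{prop:qubits}
For $t\in(0,1/5]$, let $u\equiv\sqrt{1-t-4t^{2}}$ and
\begin{equation}
\rho_{AB}^{t}\equiv\proj{\varphi}+t\proj{01},\qquad\ket{\varphi}\equiv u\ket{00}+2t\ket{11}.
\end{equation}
Then $R(\rho^{t})$ and $\Delta(\rho^{t})$ are both at least $(4u-1)t\geq2t$, and $\sqrt{\Fsq(A;B)_{\rho^{t}}}\geq1-8t^{3}$.
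\end{proposition}

\begin{proof}
The overlap of $\rho^{t}$ with $\ket{\Phi}=(\ket{00}+\ket{11})/\sqrt{2}$ is $\frac{1}{2}[1+(4u-1)t]$, and that of a separable state is at most $\frac{1}{2}$. This gives the bound on $\Delta$. It also gives the bound on $R$, through the normalized witness $I-2\Phi$. Note that $u\geq4/5$.

Let $(a_{j})$ be a real sequence, supported in $|j|<n$, with $a_{0}=2t$ and $\sum_{j\neq0}a_{j}^{2}=t$. On qubits $A_{-n},\ldots,A_{n},B$, define
\begin{equation}
\ket{\psi(a)}\equiv u\ket{0\cdots0}\ket{0}_{B}+\sum_{j}a_{j}\ket{1_{j}}\ket{1}_{B},
\end{equation}
where $\ket{1_{j}}$ is the string whose only one is at position $j$. The $A_{0}B$ marginal is $\rho^{t}$. So we obtain an extension by setting $A=A_{0}$ and $E=A_{1}\cdots A_{n}$.

Let the recovery map move $A_{j}$ to $A_{j-1}$ for $1\leq j\leq n$ and prepare $\ket{0}$ in $A_{n}$. The recovered state is the $ABE$ marginal of $\psi(a')$, where $a_{j}'\equiv a_{j+1}$. Hence
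\begin{equation}
\sqrt{\Fsq(A;B)_{\rho^{t}}}\geq\langle\psi(a)|\psi(a')\rangle=1-\frac{1}{2}\sum_{j}(a_{j}-a_{j+1})^{2}.
\end{equation}
By truncating and rescaling the entries with $j\neq0$, we extend this bound to all square-summable sequences that obey the two constraints. The sequence $a_{j}=2t\kappa^{|j|}$ with $\kappa=(1+8t)^{-1/2}$ obeys them, and it gives
\begin{equation}
\frac{1}{2}\sum_{j}(a_{j}-a_{j+1})^{2}=4t^{2}\,\frac{1-\kappa^{2}}{(1+\kappa)^{2}}\leq t^{2}\,\frac{1-\kappa^{2}}{\kappa^{2}}=8t^{3}.
\end{equation}
This proves the last claim.
\end{proof}

\begin{remark}
These states satisfy $\limsup_{t\rightarrow0}(1-\Fsq)/R^{3}\leq16/27$. For $d=2$, the right side of \eqref{eq:main-rob} is $(4/27-o(1))R^{3}$. So for two qubits and small robustness, the constant in \eqref{eq:main-rob} is within a factor of four of the best one.
\end{remark}

\begin{theorem}[Optimal exponents]\label{thm:exponents}
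Let $a,b>0$. There is a constant $c>0$ such that
\begin{equation}
\Esq(A;B)_{\rho}\geq c\,\frac{\Delta(\rho)^{a}}{|A|^{b}}
\end{equation}
for all systems $A$ and $B$ and all states $\rho_{AB}$ if and only if $a\geq3$ and $b\geq4$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main} and $\Delta\leq2$. The states of Proposition~\ref{prop:qubits} have $\Delta\geq2t$ and $\Esq=O(t^{3})$, which forces $a\geq3$. The states of Proposition~\ref{prop:exact} with $m=s$ are $D$-extendible and have $\Delta=1$. By Corollary~\ref{cor:ext}, they have $\Esq=O(d^{-4})$ as $d\rightarrow\infty$, which forces $b\geq4$.
\end{proof}

Each of these two families saturates one exponent. The next family saturates both at once in \eqref{eq:main-rob}. Its queue consists of $M$ blocks, each entangled with a separate register of Bob's. Bob also holds a pointer that indicates, with amplitude at most $1/M$, which block system $A$ came from.

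\begin{proposition}[Cubic decay in high dimension]\label{prop:pointer}
Let $d\geq32$, and let $M$ be an integer with $2\leq M\leq d$. There is a state $\rho_{AB}$ with $|A|=d$ such that
\begin{equation}
R(\rho)\geq\frac{2^{-20}}{M^{2}},\qquad1-\Fsq(A;B)_{\rho}\leq\frac{\pi^{2}}{2D^{2}M^{6}}.
\end{equation}
\end{proposition}

\begin{proof}
Put $n\equiv\lfloor D/256\rfloor$, $\ell\equiv2DM^{2}$, and $L\equiv M\ell$. Since $D\geq256$, we have $D/512\leq n\leq D/256$. Indices $i,i'$ range over $\{1,\ldots,r\}$, the index $\alpha$ over $\{r+1,\ldots,d\}$, and $a,a'$ over $\{1,\ldots,M\}$.

\textit{One block.} Let $\mathcal{F}$ be the Fock space of $D$ bosonic modes, with annihilation operators $b_{\alpha i}$. On $A\otimes\mathcal{F}$, define
\begin{equation}
Q\equiv\sum_{\alpha}\proj{\alpha}\otimes I,\qquad
Y\equiv\sum_{\alpha,i}\ket{\alpha}\bra{i}\otimes b_{\alpha i}^{\dag},\qquad
Z\equiv\sum_{\alpha,i,i'}\ket{i'}\bra{i}\otimes b_{\alpha i}^{\dag}b_{\alpha i'}.
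\end{equation}
Let $\ket{\Omega}_{AC}\equiv r^{-1/2}\sum_{i}\ket{i}\ket{i}$, where $C$ is an auxiliary system. Let $\widehat{Y}\equiv\sum_{j=1}^{\ell}Y_{A_{j}\mathcal{F}}$, and let $\ket{\chi_{N}}$ be the normalization of $\widehat{Y}^{N}\ket{\Omega}^{\otimes\ell}\ket{\mathrm{vac}}$. This state has $N$ bosons, and exactly $N$ of the systems $A_{j}$ lie in the range of $Q$. Its marginal on $\mathcal{F}$ is maximally mixed on the $N$-particle sector, being proportional to the sum of $b_{\mu_{1}}^{\dag}\cdots b_{\mu_{N}}^{\dag}\proj{\mathrm{vac}}b_{\mu_{N}}\cdots b_{\mu_{1}}$ over all $N$-tuples of modes.

The summands of $\widehat{Y}$ commute and square to zero, and $\sum_{\alpha,i}b_{\alpha i}b_{\alpha i}^{\dag}$ is the particle number plus $D$. Therefore
\begin{equation}
\left\Vert\widehat{Y}^{N}\ket{\Omega}^{\otimes\ell}\ket{\mathrm{vac}}\right\Vert^{2}=(N!)^{2}\binom{\ell}{N}\frac{D(D+1)\cdots(D+N-1)}{r^{N}},
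\end{equation}
which gives $\bra{\chi_{n}}\widehat{Y}\ket{\chi_{n-1}}=\sqrt{n(\ell-n+1)(D+n-1)/r}$. The state $\ket{\Psi}\equiv(\ket{\chi_{n-1}}+\ket{\chi_{n}})/\sqrt{2}$ is symmetric in the $\ell$ pairs $A_{j}C_{j}$. Its expectations on each $A_{j}\mathcal{F}$ are real and satisfy
\begin{equation}
\langle Q\rangle\leq\frac{n}{\ell},\qquad\langle Y\rangle\geq y\equiv\sqrt{\frac{ns}{8\ell}},\qquad\langle Z\rangle\leq\frac{n}{r}. \label{eq:moments}
\end{equation}
The second bound uses $\ell-n+1\geq\ell/2$. For the third, note that each pair $A_{j}C_{j}$ is supported on the span of $\ket{\Omega}$ and the vectors $\ket{\alpha}\ket{i}$. The compression of $\ket{i'}\bra{i}\otimes I_{C}$ to this span is $\delta_{ii'}\proj{\Omega}/r$.

\textit{The state and its fidelity of recovery.} Take $M$ copies of $\Psi$ and number the $A$ systems from $1$ to $L$, so that $A_{j}$ belongs to block $a(j)\equiv\lceil j/\ell\rceil$. Let $\mathcal{G}\subset\mathcal{F}^{\otimes M}$ be the finite-dimensional subspace in which every block has $n-1$ or $n$ bosons. Set $B\equiv\mathcal{G}\otimes\mathbb{C}^{M+1}$, where the second factor is the pointer. Define
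\begin{equation}
\theta_{j}\equiv\frac{|\sin(\pi j/\ell)|}{M},\qquad
\ket{\beta_{j}}\equiv\cos\theta_{j}\ket{0}+\sin\theta_{j}\ket{a(j)},\qquad
p_{j}\equiv\frac{2}{L}\sin^{2}\frac{\pi j}{L}.
\end{equation}
Let $\tau^{j}\equiv\Tr_{C_{1}\cdots C_{L}}\{\Psi^{\otimes M}\}\otimes\proj{\beta_{j}}$ and $\rho_{AB}\equiv\sum_{j=1}^{L}p_{j}\tau_{A_{j}B}^{j}$.

Since $\theta_{j}=0$ at the end of each block, we have $\langle\beta_{j}|\beta_{j+1}\rangle=\cos(\theta_{j}-\theta_{j+1})\geq\cos(\pi/L)$ for all $j<L$. Lemma~\ref{lem:queue} and \eqref{eq:sine} with $k=L-1$ give $\sqrt{\Fsq}\geq\cos^{2}(\pi/L)$. Thus $1-\Fsq\leq2\pi^{2}/L^{2}$, as claimed.

\textit{A witness.} Let $b_{\alpha i}^{a}$ denote the annihilation operators of block $a$. Put $g\equiv Mry/(4n)$, so that $g^{2}=r/(256n)\leq4/d$. Let $\widetilde{W}$ be the compression to $A\otimes B$ of
\begin{equation}
Q\otimes\proj{0}
-g\sum_{a,\alpha,i}\left(\ket{\alpha}\bra{i}\otimes b_{\alpha i}^{a\dag}\otimes\ket{a}\bra{0}+\text{h.c.}\right)
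+g^{2}\!\!\sum_{a,a',\alpha,i,i'}\!\!\ket{i'}\bra{i}\otimes b_{\alpha i}^{a\dag}b_{\alpha i'}^{a'}\otimes\ket{a}\bra{a'}. \label{eq:W0}
\end{equation}
Its expectation in a product vector $\ket{\phi}_{A}\otimes(f_{0}\otimes\ket{0}+\sum_{a}f_{a}\otimes\ket{a})$, with $f_{0},\ldots,f_{M}\in\mathcal{G}$, equals
\begin{equation}
\sum_{\alpha}\Big\Vert\overline{\phi_{\alpha}}\,f_{0}-g\sum_{a,i}\overline{\phi_{i}}\,b_{\alpha i}^{a}f_{a}\Big\Vert^{2}\geq0. \label{eq:sos}
\end{equation}

Because $M\geq2$, the residue of $j$ modulo $\ell$ is uniformly distributed under $p$. Also, $\sin\theta_{j}\cos\theta_{j}\geq\theta_{j}/2\geq\sin^{2}(\pi j/\ell)/(2M)$. It follows that $\sum_{j}p_{j}\sin\theta_{j}\cos\theta_{j}\geq1/(4M)$. We then have
\begin{align}
\Tr\{\widetilde{W}\rho\}&=\sum_{j}p_{j}\left[\langle Q\rangle\cos^{2}\theta_{j}-2g\langle Y\rangle\sin\theta_{j}\cos\theta_{j}+g^{2}\langle Z\rangle\sin^{2}\theta_{j}\right]\\
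&\leq\frac{n}{\ell}-\frac{gy}{2M}+\frac{g^{2}n}{rM^{2}}\\
&=\frac{n-D/128}{\ell}\leq-\frac{1}{512M^{2}}. \label{eq:negative}
\end{align}
The first inequality uses \eqref{eq:moments} and $\theta_{j}\leq1/M$. The last line uses the values of $g$, $y$, $n$, and $\ell$.

\textit{Normalizing the witness.} The states $\chi_{n-1}$ and $\chi_{n}$ have orthogonal supports on the $A$ systems. So the marginal of $\rho$ on $\mathcal{G}$ is a product over blocks, with each factor an equal mixture of the maximally mixed states of two sectors. Let $\Pi$ be the projector on $\mathcal{G}$ supplied by Lemma~\ref{lem:cutoff} in the appendix. By \eqref{eq:sos}, \eqref{eq:cutoff}, and the triangle and Cauchy--Schwarz inequalities, the expectation of $\Pi\widetilde{W}\Pi$ in a unit product vector lies between zero and $1+129\,d\,g^{2}\leq517$. Hence $\Pi\widetilde{W}\Pi/517$ is a normalized witness.

The expression \eqref{eq:W0} has $1+2MD+M^{2}Dr$ terms, each of norm at most $D$ after compression, so $\Vert\widetilde{W}\Vert_{\infty}\leq d^{7}$. The gentle measurement inequality $\Vert\rho-\Pi\rho\Pi\Vert_{1}\leq2\sqrt{1-\Tr\{\Pi\rho\}}$ now gives
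\begin{equation}
\left|\Tr\{(\Pi\widetilde{W}\Pi-\widetilde{W})\rho\}\right|\leq2d^{7}e^{-5d/2}\leq\frac{1}{1024d^{2}}\leq\frac{1}{1024M^{2}},
\end{equation}
where we used $d\geq32$. Combining this with \eqref{eq:negative} and \eqref{eq:dual}, we obtain $R(\rho)\geq1/(517\cdot1024M^{2})\geq2^{-20}/M^{2}$.
\end{proof}

\begin{theorem}[Joint optimality]\label{thm:joint}
There is a universal constant $c_{0}$ such that, for all $d\geq2$ and all $t\in[d^{-2},d/2]$,
\begin{equation}
\frac{t^{3}}{9D^{2}(1+t)}\leq\inf\left\{1-\Fsq(A;B)_{\rho}:|A|=d,\ R(\rho)\geq t\right\}\leq\frac{c_{0}\,t^{3}}{D^{2}(1+t)},
\end{equation}
where the infimum is over all finite-dimensional systems $B$ and states $\rho_{AB}$.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:main-rob}, whose right side increases with $R$.

For the upper bound, first suppose that $t\geq2^{-22}$. Take the state of Proposition~\ref{prop:exact} with $m=\lfloor s/t\rfloor$. Since $t\leq s$, we have $m\geq s/(2t)$. This state has $R=s/m\geq t$, and Corollary~\ref{cor:ext} gives $1-\Fsq\leq\pi^{2}/(mr)^{2}\leq4\pi^{2}t^{2}/D^{2}$. This suffices, because $t^{2}\leq(1+2^{22})\,t^{3}/(1+t)$.

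Now suppose that $t<2^{-22}$. Then $d>2^{11}$, and $M\equiv\lfloor2^{-10}t^{-1/2}\rfloor$ satisfies $2\leq M\leq d$ and $M\geq2^{-11}t^{-1/2}$. The state of Proposition~\ref{prop:pointer} has $R\geq t$ and $1-\Fsq\leq2^{65}\pi^{2}t^{3}/D^{2}$, which suffices since $1+t\leq2$.
\end{proof}

\section{Further properties of the geometric squashed entanglement}\label{sec:further}

It is shown in \cite{SW15} that $\Esq$ does not increase under local operations and classical communication from Bob to Alice, and that it equals $\log q$ on a maximally entangled state of Schmidt rank $q$. That paper leaves open the effect of communication from Alice to Bob. It also asks about locking, additivity, monogamy, asymptotic continuity, and the asymmetry of $I_{F}$. We now answer these questions, mostly by means of a two-port state of the kind used in port-based teleportation \cite{IH08}.

\begin{proposition}[Counterexamples]\label{prop:counter}
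Let $q\geq3$ be an integer.
\begin{enumerate}
\item One bit sent from Alice to Bob can raise $\Esq$ from at most $\log2$ to at least $\log q$. Thus $\Esq$ is not an LOCC monotone, and it is lockable.
\item There is an entangled state all of whose tensor powers have $\Esq\leq\log2$. Thus $\Esq$ is not additive, and it is not monogamous in either argument.
\item $\Esq$ is not asymptotically continuous.
\item There is a state $\omega_{ABE}$ with $|A|=q$ and $I_{F}(B;A|E)_{\omega}-I_{F}(A;B|E)_{\omega}\geq2\log q-\log8$. For any state with $|A|=q$, this difference is at most $2\log q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A$, $B_{1}$, and $B_{2}$ have dimension $q$, and define
\begin{equation}
\rho_{XAB_{1}B_{2}}\equiv\frac{1}{2}\sum_{x=1}^{2}\proj{x}_{X}\otimes\Phi_{AB_{x}}\otimes\frac{I_{B_{3-x}}}{q}.
\end{equation}
Alice holds $XA$ and Bob holds $B\equiv B_{1}B_{2}$. This state is the average of the two $X_{j}A_{j}B$ marginals of $\proj{1}_{X_{1}}\otimes\proj{2}_{X_{2}}\otimes\Phi_{A_{1}B_{1}}\otimes\Phi_{A_{2}B_{2}}$. So it is two-extendible on Alice's side, and Corollary~\ref{cor:ext} gives $\Esq\leq\log2$.

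1. Once Bob has a copy of $x$, local operations turn the state into $\Phi$, so the value is at least $\log q$. Discarding Bob's copy of this bit restores $\rho$.

2. Every tensor power of $\rho$ is two-extendible. On the other hand, $\rho$ is entangled, so it has $\Esq>0$. Hence $\Esq$ is not superadditive on tensor products. The monogamy inequality $\Esq(A;B'B'')\geq\Esq(A;B')+\Esq(A;B'')$, or its analogue in the first argument, would imply such superadditivity by monotonicity under partial trace.

3. Extend $(1-p)\Phi_{AB}+p\,I_{AB}/q^{2}$ by a classical flag that identifies the two terms. Let the recovery map keep the flag and prepare $I_{A}/q$. The second block is recovered exactly, so $\sqrt{\Fsq}\geq p$. For $p=1/\log q$, the state is within trace distance $2/\log q$ of $\Phi$ and has $\Esq\leq\log\log q$. As $q\rightarrow\infty$, the distance tends to zero, while the difference of the two values of $\Esq$, divided by $\log q$, tends to one.

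4. Let $\omega_{ABE}$ be the extension in the proof of Lemma~\ref{lem:queue}, with $\tau^{1}=\tau^{2}=\Phi_{A_{1}B_{1}}\otimes\Phi_{A_{2}B_{2}}$ and $p_{1}=p_{2}=1/2$. Then $\omega_{AB}=\rho_{AB}$ and $F(A;B|E)_{\omega}\geq1/4$. Since $\omega_{AE}=(I_{A}/q)\otimes\omega_{E}$, any recovery of $B$ from $E$ leaves $AB$ in a state of the form $(I_{A}/q)\otimes\sigma_{B}$. By the inequality $\Tr\sqrt{P+Q}\leq\Tr\sqrt{P}+\Tr\sqrt{Q}$ for $P,Q\geq0$ and monotonicity of the fidelity,
\begin{equation}
\sqrt{F}\left(\rho_{AB},\frac{I_{A}}{q}\otimes\sigma_{B}\right)\leq\frac{1}{\sqrt{2}}\sum_{x=1}^{2}\sqrt{F}\left(\Phi_{AB_{x}},\frac{I_{A}}{q}\otimes\sigma_{B_{x}}\right)=\frac{\sqrt{2}}{q}.
\end{equation}
Hence $F(B;A|E)_{\omega}\leq2/q^{2}$, which gives the lower bound. The upper bound follows from \eqref{eq:FR} and $I(B;A|E)\leq2\log|A|$.
\end{proof}

\section{Conclusion}

We have shown that the geometric squashed entanglement is at least $4\Delta^{3}/(27|A|^{4})$, and that neither exponent can be lowered in a bound that holds for all $|B|$. The underlying inequality for the robustness is tight up to a universal constant in the range $|A|^{-2}\leq R\leq|A|/2$. The two-qubit example also shows that the quadratic faithfulness of the ordinary squashed entanglement cannot be deduced solely from the existence of a recovery map with the fidelity guaranteed by \eqref{eq:FR}.

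Two questions remain. We have not determined the best joint dependence on $\Delta$ and $|A|$, nor that on $R$ and $|A|$ when $R$ is much smaller than $|A|^{-2}$. Also, our examples for the factor $|A|^{4}$ need a large system $B$, so a better factor may be available when $|B|$ is comparable to $|A|$. The dimension enters the proof of \eqref{eq:main-rob} only through Proposition~\ref{prop:sum}, and any smaller constant there would carry over directly.

\appendix

\section{Appendix}

The first lemma is not new. It is the operator form of the statement that the staircase estimator for Keyl's measurement is unbiased, due to Pelecanos, Spilecki, and Wright \cite[Section~3.3]{PSW25}. It is also closely related to Tuynman's formula in geometric quantization \cite{T87}. We include a short proof.

\begin{lemma}\label{lem:coherent}
On $V_{\lambda}$, let $P_{g}\equiv U_{g}\proj{v}U_{g}^{\dag}$, with $\ket{v}$ as in \eqref{eq:hw}. For every $d\times d$ matrix $X$,
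\begin{equation}
J(X)=\dim V_{\lambda}\int P_{g}\sum_{i=1}^{d}(\lambda_{i}+d+1-2i)\bra{i}g^{\dag}Xg\ket{i}\,dg.
\end{equation}
\end{lemma}

\begin{proof}
For anti-Hermitian $Y$, let $\partial_{Y}f(g)\equiv\frac{d}{dt}f(ge^{tY})|_{t=0}$, and extend this complex-linearly in $Y$. Invariance of the Haar measure gives $\int\partial_{Y}f\,dg=0$. Write $X^{g}\equiv g^{\dag}Xg$. Then
\begin{equation}
\partial_{Y}X^{g}=[X^{g},Y],\qquad\partial_{Y}P_{g}=U_{g}\left[J(Y),\proj{v}\right]U_{g}^{\dag}.
\end{equation}
By \eqref{eq:hw}, we have $\bra{v}J(e_{ij})=0$ for $i>j$, and $\partial_{e_{ij}}P_{g}=-U_{g}\proj{v}J(e_{ij})U_{g}^{\dag}$ for $i<j$. It follows that
\begin{equation}
P_{g}J(X)=U_{g}\proj{v}J(X^{g})U_{g}^{\dag}=\sum_{i}\lambda_{i}X_{ii}^{g}P_{g}-\sum_{i<j}X_{ij}^{g}\,\partial_{e_{ij}}P_{g}.
\end{equation}
Integrating by parts, with $\partial_{e_{ij}}X_{ij}^{g}=X_{ii}^{g}-X_{jj}^{g}$, gives
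\begin{equation}
\int P_{g}J(X)\,dg=\int P_{g}\Big[\sum_{i}\lambda_{i}X_{ii}^{g}+\sum_{i<j}(X_{ii}^{g}-X_{jj}^{g})\Big]dg.
\end{equation}
The coefficient of $X_{ii}^{g}$ is $\lambda_{i}+d+1-2i$, and $\int P_{g}\,dg=I/\dim V_{\lambda}$ by Schur's lemma.
\end{proof}

The second lemma uses the notation and the assumptions of Proposition~\ref{prop:pointer} and its proof.

\begin{lemma}\label{lem:cutoff}
Let $\sigma$ be the state on $\mathcal{G}$ that is a product over the $M$ blocks, with each factor an equal mixture of the maximally mixed states of $n-1$ and of $n$ bosons. There is a projector $\Pi$ on $\mathcal{G}$ with $\Tr\{\Pi\sigma\}\geq1-e^{-5d}$ such that, for every unit vector $\phi\in\mathbb{C}^{d}$ and all $f_{1},\ldots,f_{M}$ in the range of $\Pi$,
\begin{equation}
\sum_{\alpha}\Big\Vert\sum_{a,i}\overline{\phi_{i}}\,b_{\alpha i}^{a}f_{a}\Big\Vert^{2}\leq129\,d\sum_{a}\Vert f_{a}\Vert^{2}. \label{eq:cutoff}
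\end{equation}
\end{lemma}

\begin{proof}
We use the Bargmann representation \cite{B61}. Let $\gamma$ be the standard complex Gaussian measure on tensors $z=(z_{\alpha i}^{a})\in\mathbb{C}^{M}\otimes\mathbb{C}^{s}\otimes\mathbb{C}^{r}$. Then $\mathcal{F}^{\otimes M}$ is the space of holomorphic functions in $L^{2}(\gamma)$, and $b_{\alpha i}^{a}$ acts as multiplication by $\overline{z_{\alpha i}^{a}}$ followed by the orthogonal projection onto that space. Let $\Vert z\Vert_{\mathrm{inj}}$ be the maximum of $|\langle w,z\rangle|$ over unit product vectors $w$. Dropping the projection gives
\begin{equation}
\sum_{\alpha}\Big\Vert\sum_{a,i}\overline{\phi_{i}}\,b_{\alpha i}^{a}f_{a}\Big\Vert^{2}
\leq\int\sum_{\alpha}\Big|\sum_{a,i}\overline{\phi_{i}}\,\overline{z_{\alpha i}^{a}}\,f_{a}(z)\Big|^{2}d\gamma
\leq\sum_{a}\int\Vert z\Vert_{\mathrm{inj}}^{2}\,|f_{a}(z)|^{2}\,d\gamma. \label{eq:bargmann}
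\end{equation}
Let $h(z)\equiv\max\{\Vert z\Vert_{\mathrm{inj}}^{2}-128d,0\}$. Let $\Xi\geq0$ be the operator on $\mathcal{G}$ with quadratic form $f\mapsto\int h|f|^{2}d\gamma$, and let $\Pi$ be its spectral projector for the interval $[0,d]$. Then \eqref{eq:bargmann} implies \eqref{eq:cutoff}.

It remains to bound $\Tr\{\Xi\sigma\}$. For one block, the squared moduli of an orthonormal basis of the $N$-particle sector sum to $\Vert z^{a}\Vert^{2N}/N!$. So $\Tr\{\Xi\sigma\}=\mathbb{E}\,h(z)$, where the blocks $z^{a}\in\mathbb{C}^{D}$ are independent and unitarily invariant, and $\Vert z^{a}\Vert^{2}$ is a mixture of Gamma variables of shape $D+N$ with $N\in\{n-1,n\}$. Since $N\leq D$, the $p$th moment of $\Vert z^{a}\Vert^{2}$ is at most $2^{p}$ times its value under $\gamma$. By unitary invariance, the odd moments of $\operatorname{Re}\langle w^{a},z^{a}\rangle$ vanish, and the even ones are at most those of a Gaussian of twice the standard variance. With independence, this gives $\mathbb{E}\,e^{2\operatorname{Re}\langle w,z\rangle}\leq e^{2\Vert w\Vert^{2}}$ for every tensor $w$. For unit $w$ and $x\geq0$, Chernoff's bound then gives $\Pr\{\operatorname{Re}\langle w,z\rangle>x\}\leq e^{-x^{2}/2}$.

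The unit sphere of $\mathbb{C}^{m}$ has a $1/6$-net with at most $13^{2m}$ points. Choose such a net for each of the three factors. Then $\Vert z\Vert_{\mathrm{inj}}\leq2\max_{w}\operatorname{Re}\langle w,z\rangle$, where $w$ runs over the products of net points. There are at most $13^{2(M+d)}\leq e^{11d}$ of these, so $\Pr\{\Vert z\Vert_{\mathrm{inj}}^{2}>x\}\leq e^{11d-x/8}$. Markov's inequality now gives
\begin{equation}
1-\Tr\{\Pi\sigma\}\leq\frac{\Tr\{\Xi\sigma\}}{d}\leq\frac{1}{d}\int_{128d}^{\infty}e^{11d-x/8}\,dx=\frac{8e^{-5d}}{d}\leq e^{-5d},
\end{equation}
which completes the proof.
\end{proof}

\end{document}
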